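# Allocating online advertisements with a rarely consulted oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahdian, Nazerzadeh and Saberi allocate search queries to budgeted advertisers with the help of an unreliable black-box oracle, which they consult on every query. We determine, up to constant factors, how far the number of consultations can be reduced. Let $\gamma(k)$ be the best fraction of the oracle's revenue that a randomized algorithm can guarantee, for small bids, with an expected $k$ calls per advertiser. We prove that $\gamma(k)=1-1/e+\Theta(k)$ for $k\le1$, and that $\gamma(k)=1-\Theta(1/\sqrt k)$ for $k\ge1$. The impossibility results hold even for 0/1 bids, equal budgets and an optimal oracle.

In particular, with $n$ advertisers and small $\epsilon$, earning a $1-\epsilon$ fraction of the oracle's revenue takes $\Theta(n/\epsilon^2)$ calls, however many queries arrive. The algorithm that achieves this allows arbitrary bids and adversarial arrivals. It can be placed in front of an algorithm that expects a recommendation for every query, and it preserves that algorithm's worst-case ratio. Finally, we show that no bound depending only on $n$ and $\epsilon$ is possible for deterministic algorithms, or for display ads with free disposal and unrestricted weights.

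## 1 Introduction

A search engine has to assign each query to an advertiser at once, without knowing what the rest of the day will bring. When bids are small relative to budgets, the best worst-case competitive ratio for this task is $1-1/e$, as shown by Mehta et al. [18]. A search engine also has forecasts, which are usually good and occasionally very bad.

Mahdian, Nazerzadeh and Saberi [17] model the forecasts by an oracle EST that recommends an advertiser for each query. The oracle is a black box, so it may hide a linear program or a learning system. They measure an algorithm by its ratio $\gamma_w$ against the offline optimum and its ratio $\gamma_a$ against the revenue of EST, and they give a tradeoff between the two that is controlled by a parameter $\alpha$. Later work has improved the tradeoff [7, 16].

All of these algorithms obtain a recommendation for every query. The oracle may be the most expensive part of the system, and queries vastly outnumber advertisers. We ask how many calls are needed.

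The answer is governed by the number of advertisers. Suppose that there are $n$ of them, that bids are small, and that the algorithm may make $kn$ calls in expectation. We show that the best attainable value $\gamma(k)$ of $\gamma_a$ satisfies

$$1-\frac1e+10^{-5}k\ \le\ \gamma(k)\ \le\ 1-\frac1e+k\qquad(0\le k\le1),\tag{1}$$

$$1-\frac{25}{\sqrt k}\ \le\ \gamma(k)\ \le\ 1-\frac1{24\sqrt k}\qquad(k\ge1).\tag{2}$$

The upper bounds on $\gamma(k)$ hold even if EST is optimal and no worst-case guarantee is required. In the other direction, any tradeoff attainable for small bids with a call on every query remains attainable with $O(n/\epsilon^2)$ calls, with the same $\gamma_w$ and a factor $1-\epsilon$ lost in $\gamma_a$. For $\alpha\ge4$, the guarantees of [17] take $\Theta(\alpha^2)$ calls per advertiser. We have not optimized the constants.

The main difficulty is to show that the lower bound of $\Omega(n/\epsilon^2)$ calls cannot be raised. The oracle can hide its spending on a small advertiser anywhere in a long stream, and the stream can stop at any moment. Our algorithm lets its estimates become coarser as the stream goes on. It pays for the lost accuracy by giving a few extra queries to the advertisers who cause the calls.

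Two more lower bounds mark the limits of this result. To beat $1-1/e$ by a constant in large markets, a deterministic algorithm, such as that of [17], needs a number of calls linear in the number of queries. With free disposal and $L$ weight levels, the worst-case number of calls becomes $\Theta(nL/\epsilon^2)$.

**Related work.** Spaeh and Ene [21] extend the approach of [17] to display ads. Choo, Jin and Shin [7] and Lindermayr, Megow and Paul [16] improve its tradeoff. Impossibility results for the tradeoff are due to Jin and Ma [13] and to [7]. These papers do not limit access to the oracle. Such limits have been studied for other problems, including caching [12], metrical task systems [19] and metric matching [20]. We know of no earlier bounds on oracle calls for budgeted allocation.

The closest results for this problem concern advice complexity [8, 10], where a trusted helper writes bits in a code chosen by the algorithm designer. For example, Chowdhury [8] shows that $O(n\log(1/\epsilon)+n\log\log(n/\epsilon))$ bits give ratio $1-\epsilon$ on divisible unit-bid instances. A black box reveals only its own decisions, and by (2) the dependence on $\epsilon$ is then exponentially worse.

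We borrow several tools. Importance-weighted sampling, with its square-root rate, comes from label-efficient prediction [6]. Polynomial potentials are standard in online learning [5], and online learning is used in [2] to imitate a fully observed optimizer. Our lower bounds use Assouad's method [22], the divergence calculation for adaptive sampling from [1], and the triangular instances of [14, 15].

## 2 Query allocation with limited access to the oracle

There are $n$ advertisers, and advertiser $i$ has budget $B_i>0$. Queries arrive online, and their number is not announced. Each query offers a finite set of *options*, one of which must be chosen immediately. Option $o$ carries a bid $b_i(o)\ge0$ from each advertiser $i$. Rejection, the option with all bids zero, is always available. If $o_1,o_2,\dots$ are chosen, the revenue is

$$\sum_i\min\Big\{B_i,\ \sum_t b_i(o_t)\Big\}.$$

In the *basic problem* of [17, 18], each option assigns the query to one advertiser and carries only her bid. General options also cover pages with several slots. Write $c_i(o)=b_i(o)/B_i$. Bids are *$\beta$-small* if $c_i(o)\le\beta$ always. In the basic problem with $\beta$-small bids, dropping the assignments that would overshoot a budget loses at most a $\beta$ fraction of the revenue.

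We use the following known result [3, 18]. For every $\eta>0$ there is a $\beta>0$ such that a deterministic algorithm with no oracle is $(1-1/e-\eta)$-competitive for the basic problem with $\beta$-small bids. We call this algorithm MSVV.

**Calls.** An input consists of the queries and a recommended option for each of them. A *call* reveals the recommendation for one query. Our algorithm calls only about the current query. Our lower bounds also allow calls about past queries. Unless stated otherwise, the input is fixed independently of the algorithm's coins.

Let ALG, OPT and EST denote the revenues of the algorithm, the offline optimum and the recommendations. An algorithm has guarantees $(\gamma_w,\gamma_a)$ if, on every input,

$$\mathbb E[\mathrm{ALG}]\ge\gamma_w\,\mathrm{OPT}\qquad\text{and}\qquad\mathbb E[\mathrm{ALG}]\ge\gamma_a\,\mathrm{EST}.$$

A pair is *attainable with $k$ calls per advertiser* if the following holds for some $\beta>0$ and every $n$: some algorithm for the basic problem with $\beta$-small bids has these guarantees and makes at most $kn$ calls in expectation on every input. We define $\gamma(k)$ as the supremum of $\gamma_a$ over these pairs.

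**Example.** Two advertisers bid 1 on every query of a long stream. The first has budget $B$ and the second has a much larger one. A natural way to estimate the oracle's spending on the first advertiser to within $\epsilon B$ is to call on each query with probability about $1/(\epsilon^2B)$. The number of calls then grows with the length of the stream.

Suppose, however, that we give an $\epsilon$ fraction of the stream to the first advertiser regardless of the oracle. This loses at most an $\epsilon$ fraction of EST. After $tB$ queries she has a surplus of about $\epsilon tB$, so an estimation error of that size is harmless and we can sample less often. The next section applies this idea to all advertisers at once.

## 3 The Algorithm

Fix $0<\epsilon\le1/10$, write $x_+=\max\{x,0\}$, and let

$$h(s)=\tfrac12\sqrt{\epsilon s^3},\qquad \Phi(y,s)=\left(\frac{(y-h(s))_+}{s}\right)^2.$$

The algorithm keeps three numbers for each advertiser $i$, measured in units of her budget:

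- $z_i$ is a slightly discounted estimate of what the oracle has spent on $i$ in the rounds that use sampling.
- $y_i$ records how far the algorithm lags behind this estimate.
- $s_i$ is the scale of error that $i$ can currently tolerate.

Advertiser $i$ is *active* while $z_i<1$ and the algorithm has not exhausted her budget. Once she is inactive, her three numbers never change. The algorithm appears in Figure 1. Like the algorithms of [17, 18], it compares discounted bids, with $\Phi(y_i,s_i)$ as the discount factor.

> **Algorithm:**
>
> Initially $s_i=y_i=\epsilon$ and $z_i=0$ for all $i$.
>
> When a query arrives, let $I$ be the set of active advertisers. If $I$ is empty, reject the query. Otherwise let $(g,o_g)$ maximize $c_i(o)/h(s_i)$ over $i\in I$ and options $o$, and put $p=\min\{1,\ c_g(o_g)/h(s_g)\}$.
>
> - With probability $3\epsilon$, play a *bonus round*. Choose $o_g$, and add $p\,h(s_g)/4$ to $s_g$.
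> - Otherwise, if $p=1$, play a *copy round*. Call EST and choose its recommendation.
> - Otherwise, play a *sampling round*. Choose the option $d$ that maximizes $\sum_{i\in I}\Phi(y_i,s_i)\,b_i(d)$, and subtract $c_i(d)$ from $y_i$ for each $i\in I$. Then, with probability $p$, call EST. If a call is made and returns $o^*$, add $(1-s_i)\,c_i(o^*)/p$ to both $y_i$ and $z_i$ for each $i\in I$.

Figure 1: The algorithm

Two facts follow directly from the choice of $p$.

**(F1)** The sum of $c_i$ over the options chosen in bonus rounds is at least $4(s_i-\epsilon)$, because $p\,h(s_g)\le c_g(o_g)$. Hence an active advertiser has $s_i<\epsilon+1/4\le0.35$ and $h(s_i)<0.04$.

**(F2)** In a sampling round, $c_i(o)\le p\,h(s_i)$ for every $i\in I$ and every option $o$.

## 4 Competitive ratio when calls are plentiful

In this section we prove (2). We first analyze the algorithm and then give the matching example.

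The analysis allows *adaptive* inputs of bounded length. In such an input, the query and the recommendation of a round may depend on the coins of earlier rounds, but are fixed before the coins of the current round. EST is then a random variable.

**Lemma 1** *Let $p_t$ be the value of $p$ in round $t$, with $p_t=0$ if $I$ is empty. The sum of $p_t$ over bonus rounds is always at most $17n/\epsilon$. Consequently $\mathbb E\sum_tp_t\le6n/\epsilon^2$, and this also bounds the expected number of calls.*

**Proof:** Suppose a bonus round raises $s_g$ from $s$ to $s'=s+p\sqrt\epsilon\,s^{3/2}/8$. By (F1), $s'/s\le1+\sqrt{\epsilon s}/8<1.03$. Therefore

$$s^{-1/2}-s'^{-1/2}\ \ge\ \frac{s'-s}{2s'^{3/2}}\ =\ \frac{p\sqrt\epsilon}{16}\Big(\frac s{s'}\Big)^{3/2}\ \ge\ \frac{p\sqrt\epsilon}{17}.$$

The quantity $\sum_is_i^{-1/2}$ starts at $n/\sqrt\epsilon$, changes only in bonus rounds, and stays positive. This proves the first claim. The sum over bonus rounds has expectation $3\epsilon\,\mathbb E\sum_tp_t$, and round $t$ contains a call with conditional probability $(1-3\epsilon)p_t$. The other claims follow. □

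To bound the revenue we use the potential

$$\psi(y,s)=\frac{y_+^3}{3s^2}.$$

It is nonnegative, nonincreasing in $s$, and convex in $y$ with derivative $(y_+/s)^2$. Its tangent at $y=s$ gives $\psi(y,s)\ge y-2s/3$. Since $\psi(\epsilon,\epsilon)=\epsilon/3$, we have

$$\psi(y,s)-\psi(\epsilon,\epsilon)\ \ge\ \max\Big\{-\frac\epsilon3,\ \ (y-\epsilon)-\frac23(s-\epsilon)\Big\}.\tag{3}$$

**Lemma 2** *For real $y$, $0<s<1$ and $0\le v,w\le h(s)$,*

$$\psi(y+v-w,s)-\psi(y,s)\ \le\ \Big(\frac v{1-s}-w\Big)\Phi(y,s)+\epsilon v.$$

**Proof:** Write $h=h(s)$ and $\Phi=\Phi(y,s)$. On $[y-h,y+h]$ the derivative of $\psi(\cdot,s)$ is at least $\Phi$. It is also at most

$$\Big(\sqrt\Phi+\frac{2h}s\Big)^2\ \le\ \frac{\Phi}{1-s}+\frac{4h^2}{s^3}\ =\ \frac\Phi{1-s}+\epsilon,$$

by the Cauchy–Schwarz inequality. Move from $y$ down to $y-w$, and then up to $y-w+v$. Both moves stay in this interval, and the bound follows. □

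We apply the potential twice for each advertiser. The first copy measures how far the algorithm lags behind the estimate. The second measures how far the estimate lags behind the oracle.

Let $a_{it}$ be the value of $c_i$ on the option recommended in round $t$. Put $A_i=\min\{1,\sum_ta_{it}\}$, so that $\mathrm{EST}=\sum_iB_iA_i$. Let $s_{it}$ be the value of $s_i$ at the start of round $t$, and let $T_i$ be the set of sampling rounds so far in which $i\in I$. Define

$$u_i=\epsilon+\sum_{t\in T_i}(1-s_{it})^2a_{it}-z_i,\qquad \Delta_i=\psi(y_i,s_i)+\psi(u_i,s_i)-2\psi(\epsilon,\epsilon).$$

Initially $\Delta_i=0$. The algorithm does not know $u_i$.

**Lemma 3** *After the last round, $\mathbb E\sum_iB_i\Delta_i\le5\epsilon\,\mathbb E[\mathrm{EST}]$.*

**Proof:** A bonus round cannot increase any $\Delta_i$, and a copy round leaves them all unchanged.

Consider a sampling round $t$, and condition on everything before the coin that decides whether to call. For $i\in I$, let $J_{it}$ be the increase in $z_i$. By (F2), the numbers $J_{it}$, $a_{it}$ and $c_i(d)$ lie in $[0,h(s_i)]$. Also $\mathbb EJ_{it}=(1-s_i)a_{it}$; if $p=0$, both sides vanish.

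Apply Lemma 2 to $y_i$, with $v=J_{it}$ and $w=c_i(d)$. The expected change in $\sum_iB_i\psi(y_i,s_i)$ is at most

$$\sum_{i\in I}\Phi(y_i,s_i)\big(b_i(o^*)-b_i(d)\big)+\epsilon\sum_{i\in I}B_i\,\mathbb EJ_{it},$$

where $o^*$ is the recommendation. The first sum is nonpositive by the choice of $d$.

Next apply Lemma 2 to $u_i$, with $v=(1-s_i)^2a_{it}$ and $w=J_{it}$. The coefficient of $\Phi(u_i,s_i)$ has mean zero. So the expected change in $\psi(u_i,s_i)$ is at most $\epsilon v\le\epsilon\,\mathbb EJ_{it}$. Summing over advertisers and rounds gives

$$\mathbb E\sum_iB_i\Delta_i\ \le\ 2\epsilon\sum_iB_i\,\mathbb Ez_i.$$

It remains to show that $\mathbb Ez_i\le2.5\,\mathbb EA_i$. Call round $t$ *early* if $\sum_{t'\le t}a_{it'}\le1$. Whether a round is early is determined before its coins are tossed. The expected contribution of early rounds to $z_i$ is therefore at most $\mathbb E\sum_{t\text{ early}}a_{it}\le\mathbb EA_i$. If some round is not early, then $A_i=1$. Moreover $z_i<1.5$ always, since $z_i$ moves in steps smaller than $0.04$ and stops once it reaches 1. So the remaining rounds contribute at most $1.5A_i$. □

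Let $\tilde A_i$ be the sum, over rounds that are not bonus rounds, of the increments of $\min\{1,\sum_{t'\le t}a_{it'}\}$. Each increment is fixed before the bonus coin of its round, so

$$0\le\tilde A_i\le1,\qquad \mathbb E\tilde A_i\ge(1-3\epsilon)\,\mathbb EA_i.\tag{4}$$

Let $X_i$ be the sum of $c_i$ over all options chosen by the algorithm. Then $\mathrm{ALG}=\sum_iB_i\min\{1,X_i\}$.

**Lemma 4** *After the last round, for every $i$ and every outcome of the coins,*

$$\min\{1,X_i\}+\Delta_i\ \ge\ (1-2\epsilon)\tilde A_i.$$

**Proof:** Drop the index $i$. Let $X^{\rm c}$ and $X^{\rm s}$ be the parts of $X$ from copy rounds and from rounds in $T$, respectively. By (F1) and the update rule,

$$X\ge4(s-\epsilon)+X^{\rm c}+X^{\rm s},\qquad y-\epsilon=z-X^{\rm s}.$$

If $X\ge1$, the first bound in (3) shows that the left side of the lemma is at least $1-2\epsilon/3$. This suffices because $\tilde A\le1$.

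If $X<1$ and $z\ge1$, use the second bound in (3) for $y$ and the first for $u$. We get

$$X+\Delta\ \ge\ X+z-X^{\rm s}-\tfrac23(s-\epsilon)-\tfrac\epsilon3\ \ge\ 1-\tfrac\epsilon3.$$

In the remaining case the advertiser is active throughout. Then $s<0.35$, and every round other than a bonus round is a copy round or belongs to $T$. The algorithm follows the oracle in copy rounds, so $X^{\rm c}+\sum_{t\in T}a_t\ge\tilde A$. Use the second bound in (3) for both $y$ and $u$, together with $(1-s_t)^2\ge1-2s>0$:

$$\begin{aligned}X+\Delta&\ \ge\ X-X^{\rm s}+\sum_{t\in T}(1-s_t)^2a_t-\tfrac43(s-\epsilon)\\&\ \ge\ \tfrac83(s-\epsilon)+(1-2s)\tilde A\\&\ \ge\ (1-2\epsilon)\tilde A.\end{aligned}$$

The last step uses $s\ge\epsilon$ and $\tilde A\le1$. □

**Theorem 5** *Let $0<\epsilon\le1/10$. For arbitrary options, bids and budgets, and even on adaptive inputs, the algorithm makes at most $6n/\epsilon^2$ calls in expectation, and*

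$$\mathbb E[\mathrm{ALG}]\ge(1-10\epsilon)\,\mathbb E[\mathrm{EST}].$$

**Proof:** Lemma 1 bounds the calls. Multiply the inequality of Lemma 4 by $B_i$, sum over $i$, and take expectations. By (4) and Lemma 3,

$$\mathbb E[\mathrm{ALG}]\ \ge\ \big((1-2\epsilon)(1-3\epsilon)-5\epsilon\big)\mathbb E[\mathrm{EST}]\ \ge\ (1-10\epsilon)\,\mathbb E[\mathrm{EST}].\qquad\square$$

For $k\ge600$, the choice $\epsilon=\sqrt{6/k}$ gives the left inequality in (2). For smaller $k$ that inequality is trivial. A strict limit on calls costs only a constant factor, as we show in Appendix A.

**Proposition 6** *Let $0<\epsilon\le1/10$. A variant of the algorithm never makes more than $\lceil12n/\epsilon^2\rceil$ calls, and has $\mathbb E[\mathrm{ALG}]\ge(1-11\epsilon)\mathrm{EST}$ on every fixed input.*

**Tight example.** We now show that neither the dependence on $n$ nor the dependence on $\epsilon$ can be improved.

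**Theorem 7** *Let $n$ be even, $k\ge1$, and $B$ a positive integer. There is a distribution over inputs of the basic problem, with 0/1 bids, all budgets $B$ and $\mathrm{EST}=\mathrm{OPT}=nB$, on which every algorithm making at most $kn$ calls in expectation has*

$$\frac{\mathbb E[\mathrm{ALG}]}{nB}\ \le\ 1-\frac1{24\sqrt k}+\frac1{4\sqrt B}.$$

**Proof:** Put $\delta=1/(6\sqrt k)$. Divide the advertisers into $n/2$ pairs, each with a left and a right member. Draw an independent uniform sign $\sigma_j\in\{-1,1\}$ for each pair $j$.

In the first stage, each pair receives $B$ queries on which both members bid. The oracle recommends each of these to the left member independently with probability $1/2+\sigma_j\delta$, and otherwise to the right member. Let $N_j$ be the number recommended to the left member.

In the second stage, pair $j$ receives $B-N_j$ queries on which only the left member bids, and $N_j$ on which only the right member bids. Each is recommended to its bidder. The oracle thus spends every budget exactly.

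Suppose the algorithm gives $Q_j$ first-stage queries of pair $j$ to the left member. Its revenue from this pair is at most

$$\min\{B,\ Q_j+B-N_j\}+\min\{B,\ B-Q_j+N_j\}=2B-|Q_j-N_j|.\tag{5}$$

We may assume that no call is repeated. Let $C_j$ be the number of calls about pair $j$ during the first stage. Let $P_j^\pm$ be the joint law, given $\sigma_j=\pm1$, of the algorithm's coins, the other signs, and the answers received in the first stage. These data determine $Q_j$.

Given the earlier answers, a call about another pair has the same law under $P_j^+$ and $P_j^-$. A call about pair $j$ is a fresh Bernoulli trial. The Kullback–Leibler divergence between its two laws, in either direction, is

$$D=2\delta\ln\frac{1+2\delta}{1-2\delta}\ \le\ \frac{8\delta^2}{1-4\delta^2}\ \le\ 9\delta^2=\frac1{4k}.$$

By the chain rule, $\mathrm{KL}(P_j^\pm\,\|\,P_j^\mp)=D\,\mathbb E[C_j\mid\sigma_j=\pm1]$. Let $\tau_j$ be the total variation distance between $P_j^+$ and $P_j^-$. Averaging Pinsker's inequality over the two directions gives $\tau_j^2\le D\,\mathbb E[C_j]/2$. The average of $\mathbb E[C_j]$ over the pairs is at most $2k$. By concavity of the square root, the average of $\tau_j$ is at most $\sqrt{Dk}\le1/2$.

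Write $\mu_\pm=(1/2\pm\delta)B$. For every value of $Q_j$ we have $|Q_j-\mu_+|+|Q_j-\mu_-|\ge2\delta B$. Integrating against $\frac12\min\{P_j^+,P_j^-\}$ gives

$$\mathbb E|Q_j-\mu_{\sigma_j}|\ \ge\ \delta B(1-\tau_j).$$

Given $\sigma_j$, the variable $N_j$ has mean $\mu_{\sigma_j}$ and variance at most $B/4$, so $\mathbb E|N_j-\mu_{\sigma_j}|\le\sqrt B/2$. The average over pairs of $\mathbb E|Q_j-N_j|$ is therefore at least $\delta B/2-\sqrt B/2$. Substitute this in (5) and divide by $2B$. □

Letting $B\to\infty$ proves the right inequality in (2).

## 5 Competitive ratio when calls are scarce

We turn to (1). The next theorem gives instances on which each call adds at most one advertiser's budget to the revenue attainable without an oracle.

For $n\ge5$, put $r=\lfloor(n+1)/e\rfloor-1\ge1$. Then

$$r>\frac ne-2,\qquad \sum_{t=1}^{n-r}\frac1{n-t+1}\ \ge\ \ln\frac{n+1}{r+1}\ \ge\ 1.\tag{6}$$

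**Theorem 8** *Let $n\ge5$ and let $B$ be a positive integer. There is a distribution over inputs of the basic problem, with 0/1 bids, all budgets $B$ and $\mathrm{EST}=\mathrm{OPT}=nB$, on which every algorithm making at most $K$ calls in expectation has*

$$\frac{\mathbb E[\mathrm{ALG}]}{nB}\ \le\ 1-\frac1e+\frac{K+2}n.$$

**Proof:** Let $\pi$ be a uniformly random order of the advertisers. Phase $t=1,\dots,n$ consists of $B$ queries on which $\pi(t),\dots,\pi(n)$ bid. The oracle recommends $\pi(t)$. Let $R$ be the set of the last $r$ advertisers in the order. The revenue is at most $rB$ plus the number of queries given to bidders outside $R$. All such queries belong to phases $t\le n-r$.

Call a query of phase $t$ *blind* if it is decided before any call about a query of phase $t$. At most $KB$ queries are not blind, in expectation.

Condition on the algorithm's coins and on $\pi(1),\dots,\pi(t-1)$. This determines which queries of phase $t$ are blind and who receives them. The remaining advertisers are still in uniformly random order. So a blind query of phase $t\le n-r$ goes to a bidder outside $R$ with probability at most $1-r/(n-t+1)$. By (6),

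$$\mathbb E[\mathrm{ALG}]\ \le\ rB+B\sum_{t=1}^{n-r}\Big(1-\frac r{n-t+1}\Big)+KB\ \le\ (n-r+K)B,$$

and the bound on $r$ finishes the proof. □

Taking $K=kn$ and $n\to\infty$ proves the right inequality in (1).

For the left inequality, note that Theorem 5 gives $\gamma_a\ge3/4$ with $10^4$ calls per advertiser. Run that algorithm with probability $k/10^4$, and run MSVV otherwise. Since $\mathrm{OPT}\ge\mathrm{EST}$ and $3/4-(1-1/e)>0.1$, this gives $\gamma(k)\ge1-1/e+10^{-5}k$.

Against a deterministic algorithm, a call can be made worth only a single query.

**Theorem 9** *Let $n\ge5$ and let $B$ be a positive integer. Suppose a deterministic algorithm makes at most $K$ calls on every input with $n+1$ advertisers and $m=nB$ queries. Then there is such an input of the basic problem, with 0/1 bids, budgets at least $B$ and $\mathrm{EST}=\mathrm{OPT}=m$, on which*

$$\frac{\mathrm{ALG}}m\ \le\ 1-\frac1e+\frac3n+\frac Km.$$

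**Proof:** Take $n$ ordinary advertisers with budget $B$, and a decoy with budget $\max\{K,B\}$ who bids on every query. In phase $t=1,\dots,n$, present $B$ queries on which all remaining ordinary advertisers bid. Answer every call by naming the decoy. After phase $t$, remove a remaining ordinary advertiser who has received the fewest queries. Call her $\pi(t)$, and let $\ell_t$ be that number of queries.

At the end, let the oracle recommend $\pi(t)$ for each query of phase $t$ that was never the subject of a call. This defines a fixed input that reproduces the run. The recommendations respect all budgets, so $\mathrm{EST}=\mathrm{OPT}=m$.

Let $D_t=tB-\sum_{t'\le t}\ell_{t'}$. Just before $\pi(t)$ is removed, the $n-t+1$ remaining ordinary advertisers hold at most $D_{t-1}+B$ queries. Hence $\ell_t\le(D_{t-1}+B)/(n-t+1)$, and for $t<n$,

$$\frac{D_t}{n-t}\ \ge\ \frac{D_{t-1}}{n-t+1}+\frac B{n-t+1}.$$

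By (6), $D_{n-r}\ge rB$. Bounding the revenue from the last $r$ advertisers and the decoy by their budgets, we get

$$\mathrm{ALG}\ \le\ \big((n-r)B-D_{n-r}\big)+rB+(K+B)\ \le\ (n-r+1)B+K.$$

The theorem follows from $r>n/e-2$. □

## 6 Extensions

So far we have compared the algorithm only with the oracle. We now restore the worst-case guarantee, and then consider a model in which more calls are needed.

**Worst-case guarantees.** The algorithm of Figure 1 can itself serve as an oracle.

**Proposition 10** *Let $0<\epsilon\le1/10$. Suppose an online algorithm $M$ has guarantees $(\gamma_w,\gamma_a)$ when it receives a recommendation with every query. Then the guarantees $(\gamma_w,(1-10\epsilon)\gamma_a)$ can be achieved on the same query sequences with at most $6n/\epsilon^2$ calls in expectation.*

*For the basic problem, this remains true if $M$ requires recommendations that respect the budgets, provided that it accepts fractional ones. If it accepts only integral ones and bids are $\beta$-small, then $\gamma_a$ loses a further factor $1-\beta$.*

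**Proof:** Simulate Figure 1 on a separate copy of the budgets, and pass its choices to $M$ as recommendations. These choices do not depend on the coins of $M$. Conditional on them, $M$ earns in expectation at least $\gamma_w\mathrm{OPT}$, and at least $\gamma_a$ times the simulated revenue. Now apply Theorem 5.

To respect a budget, scale down the first recommendation that would overshoot it and drop the later ones. This preserves the simulated revenue. In the integral case, drop the first one too. □

For instance, Lindermayr, Megow and Paul [16, Theorem 3] obtain $\gamma_a=1+\gamma_w+\ln(1-\gamma_w)$ for every $\gamma_w\in[0,1-1/e]$, for divisible queries and feasible fractional recommendations. By Proposition 10, this curve can be approached to within a factor $1-\epsilon$ in $\gamma_a$ with $O(n/\epsilon^2)$ calls.

We can also determine the cost of the original guarantees. For $\alpha\ge4$, Theorems 3 and 4 of [17] give

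$$\gamma_w=\frac{1-e^{-\alpha}}\alpha,\qquad 1-\gamma_a=\frac{1-\gamma_w}{\alpha^2\gamma_w+1-\gamma_w}.\tag{7}$$

**Corollary 11** *For $\alpha\ge4$, $\Theta(\alpha^2)$ calls per advertiser are necessary and sufficient to attain the pair (7).*

**Proof:** The denominator in the second formula is at least $\alpha$, so $1-\gamma_a\le1/\alpha$. By (2), attaining the pair requires $\max\{k,1\}\ge\alpha^2/576$. This proves necessity for $\alpha>24$. For $4\le\alpha\le24$ we have $\gamma_a\ge3/4$, and (1) forces $k>0.1$.

For sufficiency, $\gamma_w\le1/\alpha$ gives

$$1-\gamma_a\ \ge\ \frac{\alpha-1}{\alpha^2+\alpha-1}\ \ge\ \frac{0.63}\alpha.$$

We use the coin toss discussed in [17]. With probability $1.6/\alpha$, run MSVV, whose ratio is at least $0.63$ for small enough bids. Otherwise run Figure 1 with $\epsilon=1/(300\alpha)$. The worst-case ratio exceeds $1/\alpha$. The fraction of EST lost is at most $0.37\cdot1.6/\alpha+1/(30\alpha)<0.63/\alpha$. □

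**Display ads with free disposal.** In this model [11, 21], each advertiser has an integer capacity, and each query has a weight for each advertiser. An advertiser pays the sum of the largest weights assigned to her, counting as many as her capacity allows. Earlier assignments can thus become worthless, and the algorithm has to keep calling. The proof of the next result is in Appendix B.

**Proposition 12** *Consider display ads with free disposal, $n$ advertisers and arbitrary capacities.*

*(a) If the positive weights belong to a known set of $L$ values and $0<\epsilon\le1/10$, then $6nL/\epsilon^2$ expected calls suffice for $\gamma_a\ge1-10\epsilon$.*

*(b) If $n$ is even, the positive weights are $1,2,\dots,2^{L-1}$, and $0<\epsilon<1/48$, then $\gamma_a\ge1-\epsilon$ requires at least $nL/(48\epsilon)^2$ expected calls in the worst case.*

*(c) If $n\ge5$ and the weights are unrestricted, then every algorithm whose expected number of calls is bounded by a function of $n$ has $\gamma_a\le1-1/e+2/n$.*

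## 7 Conclusion

For randomized algorithms with small bids, the value of a black-box oracle depends on the number of calls per advertiser. With $o(1)$ calls per advertiser, the oracle gives no asymptotic advantage over $1-1/e$. With $\Theta(1/\epsilon^2)$ calls per advertiser, it gives all but an $\epsilon$ fraction of its revenue, and this order is best possible.

The constants in (1) and (2) are far apart, and the exact function $\gamma(k)$ remains open. Our algorithm for $k\le1$ bounds its calls only in expectation, and we have not shown the same gain under a strict limit. It would also be useful to know which structural promises about the oracle, such as the use of fixed prices, reduce the dependence on $\epsilon$.

## A Proof of Proposition 6

**Proof:** First consider the unmodified algorithm on an adaptive input. Let $C$ be its number of calls, and put

$$\xi_t=\mathbf 1[\text{round }t\text{ has a call}]-\frac{1-3\epsilon}{3\epsilon}\,p_t\,\mathbf 1[\text{round }t\text{ is a bonus round}].$$

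The two events are disjoint. Conditional on everything before the coins of round $t$, the variable $\xi_t$ has mean zero and second moment

$$(1-3\epsilon)p_t+\frac{(1-3\epsilon)^2p_t^2}{3\epsilon}\ \le\ \frac{p_t}{3\epsilon}.$$

By Lemma 1, $\sum_t\xi_t$ has variance at most $2n/\epsilon^3$, and $C\le\sum_t\xi_t+6n/\epsilon^2$ always. Chebyshev's inequality [4] gives

$$\Pr\big[C\ge12n/\epsilon^2\big]\ \le\ \frac{2n/\epsilon^3}{(6n/\epsilon^2)^2}\ \le\ \epsilon.$$

The variant stops consulting EST after $\lceil12n/\epsilon^2\rceil$ calls, and treats the answer to each later call as rejection. On a fixed input, it behaves exactly like the unmodified algorithm against an adaptive oracle that switches to rejection after that many calls. With probability at least $1-\epsilon$ the switch never happens. The adaptive oracle therefore has expected revenue at least $(1-\epsilon)\mathrm{EST}$, and Theorem 5 gives the result. □

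## B Proof of Proposition 12

**Proof:** (a) We decompose the revenue by weight level, as in [9]. Let $0=w_0<w_1<\dots<w_L$ be the weights, and let $\kappa_i$ be the capacity of advertiser $i$. For each $i$ and $1\le\ell\le L$, create an advertiser $(i,\ell)$ with budget $\kappa_i(w_\ell-w_{\ell-1})$. Assigning a query of weight $w$ to $i$ becomes an option on which $(i,\ell)$ bids $w_\ell-w_{\ell-1}$ for every $\ell$ with $w_\ell\le w$. The revenue from these $L$ advertisers is

$$\sum_{\ell=1}^L(w_\ell-w_{\ell-1})\min\big\{\kappa_i,\ \#\{\text{queries of weight at least }w_\ell\text{ assigned to }i\}\big\}.$$

This is the sum of the $\kappa_i$ largest weights assigned to $i$. Theorem 5 allows several bids on one option and allows the oracle to overshoot budgets, so it applies with $nL$ advertisers.

(b) Suppose the expected number of calls is at most $K$ on every input. Give every advertiser capacity $B$. Present $L$ independent copies of the random input of Theorem 7 on the same advertisers, multiplying the bids of copy $\ell$ by $2^{\ell-1}$. During some copy $\ell$, the expected number of calls is at most $K/L$. End the input after that copy. This does not change the algorithm's behavior up to that point, and now $\mathrm{EST}=\mathrm{OPT}=2^{\ell-1}nB$.

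The earlier copies are independent of copy $\ell$, so they may be regarded as part of the algorithm's coins. Apply Theorem 7 with $k=\max\{1,K/(nL)\}$. In expectation, at least a $1/(24\sqrt k)-1/(4\sqrt B)$ fraction of the total capacity is not filled at weight $2^{\ell-1}$. Each such unit earns at most half that weight. Letting $B\to\infty$ gives $\epsilon\ge1/(48\sqrt k)$. Since $\epsilon<1/48$, we have $k>1$, and hence $K=knL\ge nL/(48\epsilon)^2$.

(c) Let $K$ be the bound on the expected number of calls. Repeat the construction in (b) with the input of Theorem 8, and with weights $W^{\ell-1}$ for some $W>1$. The copies before the last contribute at most a $1/W$ fraction of EST. Therefore

$$\gamma_a\ \le\ 1-\frac1e+\frac{K/L+2}n+\frac1W.$$

Let $L$ and $W$ tend to infinity. □
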